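# Minimax Regret of Online Supervised Learning with Distributed Features over Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents that each observe one block of the features of a data stream and learn one block of a linear classifier. The blocks have equal norm bounds and arbitrary dimension. After each of $T$ samples, the agents exchange $b$-bit messages for $M$ steps over an unknown time-varying directed network with flooding time $D$, in which senders are not told who hears them. For nondegenerate convex Lipschitz margin losses, and for $N\ge32$, $D\ge3$, and $MT\ge2D$, we determine the minimax regret against an adaptive adversary up to a factor of order $\log^{3/2}(2bMT/D)$. It is
$$\sqrt T+\sqrt{DT/M}\,\bigl(1+H(\delta)/\sqrt b\bigr),$$
where $H(\delta)$ is the curvature of the loss at scale $\delta=\max\{N^{-1/2},(bMT/D)^{-1/4}\}$. The lower bound holds for all algorithms. The upper bound uses shared randomness and no averaging weights. For the logistic loss, the regret is $\Theta(\sqrt{T(1+D/M)})$. For the SVM loss with $b,D,M$ fixed and $N\ge\sqrt{bMT/D}$, it is $\Theta(T^{3/4})$.

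## 1. Introduction

In a sensor network or a group of institutions, different agents often measure different features of the same event. The score of a linear model is then a sum of local terms, and each agent needs this sum to compute its own gradient. Batch methods for this setting were developed in [2, 3], and lower bounds for a restricted class of batch methods appear in [4]. A separate line of work studies a single pass of predictions through an acyclic network [5].

An et al. [1] formulated the online version of the problem. Their algorithm estimates each score by $M$ steps of average consensus. It needs doubly stochastic weights, and its analysis uses a mixing time that is quadratic in $N$ [6]. They name the logistic and SVM losses as the main examples, state an $O(\sqrt T)$ regret bound, and list time-varying topologies as future work. This leaves a basic question: what is the best regret that any algorithm can guarantee on such a network, and how many steps per sample are needed to match a centralized learner?

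This paper answers the question for directed networks whose topology is unknown to the agents. The contributions are the following.

(1) We give an algorithm for every convex Lipschitz margin loss (Theorem 1). It estimates the slope of the loss at several resolutions, which arrive with different delays. A weighted geometric median combines them so that their regrets add.

(2) For nondegenerate losses, $N\ge32$, and $D\ge3$, we prove a lower bound that matches Theorem 1 up to a logarithmic factor, simultaneously in $T,N,D,M$, and $b$ (Theorem 2). It places no restriction on memory, computation, or the content of messages.

(3) We show that the two losses named in [1] behave very differently (Corollaries 1 and 2). To match a centralized learner, logistic regression needs $M$ of order $D$. The SVM needs $M$ of order $D(1+\min\{N,T\}/b)$, up to a logarithm. With fixed communication on large networks, its optimal regret is of order $T^{3/4}$.

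Several ingredients have precedents. Learning from noisy or sampled attributes was studied in [7, 8]. Multilevel and antithetic estimators are standard [9, 10]. They have been applied to biased stochastic gradients [11], and a fourth-root rate for nonsmooth functions of a sampled mean appears in [12]. Those works postulate a sampling oracle, whereas our agents hold exact data and may run any protocol.

Kuhn and Oshman [13] used the Gap-Hamming lower bound [14] to show that estimating the unknown size of a directed network is slow. Here the size is known and every agent must be heard, which leads to a cycle promise of the kind used in [15]. We handle it through the variance of a sum given the transcript, a quantity also used in [16], and through the hybrid conditioning of [17]. Blocking and interleaving for delayed feedback go back to [18]. To our knowledge, no earlier work determines the regret of the problem considered here.

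Section 2 defines the model, and Section 3 describes the algorithm. Section 4 states the bounds, Section 5 evaluates them for specific losses, and Section 6 concludes. All proofs are in the Appendix.

*Notation and terminology:* $\|\cdot\|$ is the Euclidean norm, and $\|V\|_2=(\mathbb EV^2)^{1/2}$ for a random variable $V$. The right derivative of $\ell$ is $\ell'$. The letters $c,C$ denote positive constants, and $f\asymp g$ means $cg\le f\le Cg$ with constants that depend only on the loss.

## 2. Problem Formulation

Communication proceeds in steps, each with its own directed graph on $\{1,\dots,N\}$. In a step, every agent prepares a message in $\{0,1\}^b$ for every other agent. The message from $i$ to $j$ is delivered, together with the index $i$, if $(i,j)$ is an edge. The sender is not told which messages were delivered. Our algorithm sends the same message to everyone.

**Assumption 1.** The flooding time is at most $D$. That is, in any $D$ consecutive steps, every agent can reach every other agent along a path whose edges occur at strictly increasing steps.

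A graph sequence is *$B$-connected* if the union of the graphs in each successive period of $B$ steps is strongly connected, as assumed in [1]. A flood reaches at least one new agent in each period until it is complete, so Assumption 1 then holds with $D=NB$.

Round $t=1,\dots,T$ has three parts:

1. Each agent $i$ chooses $w_{t,i}\in\mathbb R^{d_i}$ with $\|w_{t,i}\|\le1$.
2. Agent $i$ observes its features $x_{t,i}$, with $\|x_{t,i}\|\le1$, and the label $y_t\in\{-1,1\}$.
3. The agents communicate for $M$ steps.

An adversary chooses the sample and the graphs of round $t$ after seeing $w_1,\dots,w_t$. It is *oblivious* if it ignores them. The agents know $N,D,M,b,T$ and their own indices, and they share a random string that the adversary does not see. The margin and the regret are
$$z_t(w)=\frac{y_t}{N}\sum_{i=1}^N\langle w_i,x_{t,i}\rangle,\qquad
\mathrm{Reg}^T=\sum_{t=1}^T\ell(z_t(w_t))-\min_{\max_i\|u_i\|\le1}\sum_{t=1}^T\ell(z_t(u)).\tag{1}$$
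Other common norm bounds are absorbed by rescaling $\ell$. The *minimax regret* $\mathrm{Reg}^*$ is the best guarantee on $\mathbb E\,\mathrm{Reg}^T$ against all adversaries that obey Assumption 1, in the worst case over the dimensions $d_i$.

**Assumption 2.** The loss $\ell:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz.

Define the modulus of smoothness and the *curvature at scale $s$* by
$$\Delta(s)=\sup_z\,[\ell(z+s)-2\ell(z)+\ell(z-s)],\qquad H(s)=\Delta(s)/s^2.\tag{2}$$

The next assumption is used only for lower bounds. It says that the loss rewards a positive margin and that its curvature is visible well inside the range of attainable margins.

**Assumption 3 (nondegeneracy).** There is $\theta\in(0,1]$ such that:

(i) $\ell'(z)\le-\theta$ for all $z\le\theta$;

(ii) for each $s\in(0,1]$, some $z_0\in[-1/2,1/2]$ satisfies $\ell(z_0+s)-2\ell(z_0)+\ell(z_0-s)\ge\theta\Delta(s)>0$.

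Throughout, $K=MT/D$ is the number of floods that fit in the horizon, and we assume $K\ge2$. The rate to be established is
$$\mathcal R=\sqrt T+\frac{T}{\sqrt K}+\frac{T\,H(\delta)}{\sqrt{bK}},\qquad \delta=\max\{N^{-1/2},(bK)^{-1/4}\}.\tag{3}$$

**Remark 1.** The first term of (3) is the centralized regret, and the second is the cost of delay. The third is the cost of adding numbers when an agent cannot tell whether its contribution has been counted once or twice.

## 3. Multilevel Flooding Gradient Descent Algorithm

An agent can *flood* one bit in $D$ steps. All other agents start with 0, and at each step everyone sends its current bit and replaces it by the OR of that bit and the bits received. We group the steps into *slots* of length $D$. Each slot carries $b$ floods in parallel.

Fix a round, and write its margin as $z=N^{-1}\sum_i\zeta_i$ with $\zeta_i=y_t\langle w_{t,i},x_{t,i}\rangle\in[-1,1]$. We use two estimators of $z$.

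* In a *poll*, the shared string selects a uniform agent $i$, which floods a random sign with mean $\zeta_i$. The average $\hat z_k$ of $k$ independent polls satisfies $\|\hat z_k-z\|_2\le k^{-1/2}$.
* In a *census*, every agent floods $\zeta_i$ rounded to $\lceil\log_2(bK)\rceil$ bits. The average $\tilde z$ satisfies $|\tilde z-z|\le1/(bK)$.

A *ladder of accuracy $s$* is a finite family of statistics $\Gamma_j$, called levels. Level $j$ is computed from polls or a census using $k_j$ floods. For all $\zeta_1,\dots,\zeta_N$, we require
$$\|\Gamma_j\|_2\le\sigma_j,\qquad \sum_j\mathbb E\Gamma_j=\mathbb E\,\ell'(\hat z)\quad\text{for some }\hat z\text{ with }\|\hat z-z\|_2\le s.\tag{4}$$
Levels with $\sigma_j=0$ are dropped. The main example is
$$\Gamma_0=\ell'(\hat z_1),\qquad \Gamma_j=\ell'\Bigl(\frac{\hat z'+\hat z''}{2}\Bigr)-\frac{\ell'(\hat z')+\ell'(\hat z'')}{2}\quad(1\le j\le J),\tag{5}$$
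where $\hat z',\hat z''$ are independent copies of $\hat z_{2^{j-1}}$. Here $k_j=2^j$. The expectations telescope, so the accuracy is $2^{-J/2}$.

Level $j$ receives a share $q_j$ of the slots, where each $q_j$ is a power of $1/2$ and $\sum_jq_j\le1$. By Kraft's inequality, the levels can be assigned disjoint residue classes of slots with moduli $1/q_j$. Level $j$ divides the rounds into $n_j=\lceil T/L_j\rceil$ *epochs* of length
$$L_j=\min\Bigl\{T,\ \Bigl\lceil\frac{2D\lceil k_j/b\rceil}{Mq_j}\Bigr\rceil\Bigr\},\tag{6}$$
the last of which may be shorter. If $L_j<T$, a full epoch contains at least $\lceil k_j/b\rceil$ complete slots of level $j$. This is enough to evaluate $\Gamma_j$ once.

Each level proposes a parameter vector $v_j$ in the unit ball. The agent plays their weighted geometric median,
$$w\in\arg\min_{w'}\sum_j\sigma_j\|w'-v_j\|.\tag{7}$$
Projection onto the unit ball increases none of these distances, so we may take $\|w\|\le1$. The optimality condition for (7) provides vectors $\mu_j$ with
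$$\sum_j\mu_j=0,\qquad\|\mu_j\|\le\sigma_j,\qquad\langle\mu_j,w-v_j\rangle=\sigma_j\|w-v_j\|.\tag{8}$$

**Algorithm 1: Multilevel flooding gradient descent for agent $i$.**

1. For each level $j$, set $v_{j,1}=v_{j,2}=0$ and $\eta_j=1/(2\sigma_jL_j\sqrt{n_j})$.
2. In round $t$, each level $j$ proposes $v_{j,e}$, where $e$ is its current epoch. Choose $w_{t,i}$ by (7) and $\mu_{t,j}$ by (8).
3. When epoch $e$ of level $j$ ends, let $I$ be its set of rounds. Draw $\tau\in I$ uniformly from the shared string.
4. During epoch $e+1$, evaluate $\Gamma_j$ for round $\tau$ with the other agents, using fresh randomness.
5. With $\operatorname{Proj}$ the projection onto the unit ball, set
$$\hat G_{j,e}=|I|\,\Gamma_j\,y_\tau x_{\tau,i}-\sum_{t\in I}\mu_{t,j},\qquad v_{j,e+2}=\operatorname{Proj}(v_{j,e}-\eta_j\hat G_{j,e}).$$

**Remark 2.** One could instead feed all levels to a single delayed gradient method. The usual analysis, as in [19], charges each round for the norm of the pending feedback and gives a bound of order $(T\sum_j\sigma_jL_j)^{1/2}$. The median gives $\sum_j\sigma_j\sqrt{TL_j}$, which is much smaller when the late levels have small $\sigma_j$. Correcting gradients by subgradients of a distance is related to the constraint reduction of [20].

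## 4. Algorithm Analysis

### 4.1. Convergence Analysis

The first lemma controls the effect of using an estimated margin.

**Lemma 1.** *Let Assumption 2 hold.*

*(i) The function $\Delta$ is nondecreasing, $\Delta(s)\le2s$, and $\Delta(ks)\le k^2\Delta(s)$ for positive integers $k$. Hence $H(s')\le4H(s)$ for $s'\ge s$.*

*(ii) If $\|\hat z-z\|_2\le s$, then $\|\ell'(\hat z)-\ell'(z)\|_2\le4\Delta(s)/s$. Moreover, for every $z^*$,*
$$\ell(z)-\ell(z^*)\le\mathbb E[\ell'(\hat z)]\,(z-z^*)+4\Delta(s).$$

The second lemma shows that each level pays only for its own size and delay.

**Lemma 2.** *Under Assumptions 1 and 2, Algorithm 1 with a ladder of accuracy $s$ satisfies*
$$\mathbb E\,\mathrm{Reg}^T\le9\sum_j\sigma_j\sqrt{TL_j}+4T\Delta(s).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $K\ge2$. With a suitable ladder and shares, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}^T\le C\log^{3/2}(2bK)\,\mathcal R,$$
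*where $C$ is absolute. If $\ell''$ exists and is bounded and Lipschitz, another choice gives $\mathbb E\,\mathrm{Reg}^T\le C_\ell(\sqrt T+T/\sqrt K)$, already for $b=1$.*

### 4.2. Optimality Analysis

Suppose that a sign $\chi$ is heard by one or both of two collectors, and that neither collector knows whether the other heard it. Writing 0 for "not heard", their views form one of the six pairs
$$(1,0),\ (1,1),\ (0,1),\ (0,-1),\ (-1,-1),\ (-1,0).\tag{9}$$
Let $(X_k,Y_k)$, $1\le k\le n$, be independent and uniform on (9). Let $\chi_k$ be the underlying signs, and put $S=\sum_k\chi_k$ and $Z=S/(6\sqrt n)$. Denote by $\nu_n$ the law of $(X,Y)$ conditioned on $|Z|\le1$.

**Lemma 3.** *Let $\Pi$ be the transcript of a deterministic protocol between a party holding $X$ and a party holding $Y$. If $\Pi$ takes at most $2^{n/1200}$ values, then every function $f$ satisfies*
$$\nu_n\bigl(|Z-f(\Pi)|\ge1/72\bigr)\ge2^{-18}.$$

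We place a fresh copy of this problem in each block of rounds and obtain the matching lower bound.

**Theorem 2.** *Let Assumptions 2 and 3 hold, and let $N\ge32$, $D\ge3$, $K\ge2$, and $d_i\ge T$ for all $i$. For every algorithm, some adversary obeying Assumption 1 forces*
$$\mathbb E\,\mathrm{Reg}^T\ge c_\ell\,\mathcal R.$$
*Consequently, $c_\ell\mathcal R\le\mathrm{Reg}^*\le C\log^{3/2}(2bK)\,\mathcal R$. If $N\ge\sqrt{bK}$, an oblivious adversary already forces $c_\ell$ times the third term of (3), which then equals $T\Delta((bK)^{-1/4})$.*

**Remark 3.** The lower bound on the third term uses one-way links whose delivery is unknown to the sender. We do not claim it for bidirectional networks or for agents that are given doubly stochastic weights. Theorem 1 applies to those cases too, and Corollary 1 shows that it is optimal for the logistic loss over $B$-connected sequences of that kind.

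### 4.3. Complexity Analysis

Theorem 1 uses $O(\Lambda)$ levels, where $\Lambda=\log_2(2bK)$.

*4.3.1. Time Complexity.* In each round, agent $i$ computes at most one geometric median of $O(\Lambda)$ points. Apart from handling messages, it performs $O(d_i\Lambda)$ further operations.

*4.3.2. Space Complexity.* The index $\tau$ affects nothing before its epoch ends, so it can be drawn in advance. An agent then stores $O(1)$ vectors per level.

*4.3.3. Communication Complexity.* Each agent broadcasts $bM$ bits per sample, whatever the values of $N$ and $d_i$. No feature vector or parameter vector is sent.

## 5. Examples

Let $N\ge32$, $D\ge3$, and $K\ge2$. Fix a bound $R\ge2$ on the unnormalized score.

The logistic loss is $\ell(z)=R^{-1}\log(1+e^{-Rz})$. Its second derivative is even, unimodal, bounded, and Lipschitz. Thus Assumption 3 holds with $z_0=0$ and a small $\theta$.

**Corollary 1.** *For the logistic loss and every $b\ge1$,*
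$$\mathrm{Reg}^*\asymp\sqrt{T(1+D/M)}.$$
*Over $B$-connected sequences with $MT\ge2NB$, the minimax regret is $\asymp\sqrt{T(1+NB/M)}$. The latter lower bound holds even with unlimited messages on a known sequence of undirected graphs with doubly stochastic weights.*

The constant in the bound stated in [1] remains bounded as $B$ grows. Corollary 1 shows that no algorithm has such a guarantee for the regret (1).

The SVM loss is $\ell(z)=R^{-1}\max(0,1-Rz)$. It has $\Delta(s)=s$, and Assumption 3 holds with $z_0=1/R$ and $\theta=1/(2R)$.

**Corollary 2.** *For the SVM loss, $\mathrm{Reg}^*$ equals*
$$\sqrt{T(1+D/M)}+\min\Bigl\{\sqrt{\frac{NDT}{bM}},\ \Bigl(\frac{D}{bM}\Bigr)^{1/4}T^{3/4}\Bigr\}$$
*up to a constant factor when $N\ge\sqrt{bK}$, and up to a factor $O(\sqrt{\log(2bK)})$ otherwise.*

All intermediate exponents occur. For $\alpha\in(0,1]$, take $\ell'(z)=-\min\{1,\max(0,1/2-z)^\alpha\}$. Then $s^{1+\alpha}/2\le\Delta(s)\le s^{1+\alpha}$ for $s\le1$, and Assumption 3 holds with $z_0=1/2$ and $\theta=1/4$. For fixed $b,D,M$ and $N\ge\sqrt{bK}$, the minimax regret is $T^{(3-\alpha)/4}$ up to a logarithmic factor.

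## 6. Conclusions

For nondegenerate convex Lipschitz margin losses, we have determined, up to a logarithmic factor, the dimension-free minimax regret of learning with distributed features over unknown time-varying directed networks. The rate depends on the loss through its curvature at one scale, and that scale is set by the network size and the communication budget. Logistic regression pays only for delay. The SVM pays a further polynomial price that no protocol can avoid.

This paper does not settle the exact logarithmic factor, the rate in small fixed dimension, or the rate for nonsmooth losses on bidirectional time-varying networks.

## Appendix

### A. Proof of Lemma 1

(i) Convexity makes each second difference nondecreasing in $s$, and the Lipschitz property bounds it by $2s$. The second difference at $z$ with step $ks$ is the sum over $|i|<k$ of $k-|i|$ times the second difference at $z+is$ with step $s$. These weights sum to $k^2$. Taking $k=\lceil s'/s\rceil\le2s'/s$ gives the claim about $H$.

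(ii) By convexity, for every $a$,
$$\ell'(a+s)-\ell'(a)\le\frac{\ell(a+2s)-\ell(a+s)}{s}-\frac{\ell(a)-\ell(a-s)}{s}\le\frac{2\Delta(s)}s.$$
Since $\ell'$ is monotone, $|\ell'(\hat z)-\ell'(z)|\le(1+|\hat z-z|/s)\,2\Delta(s)/s$. This gives the first claim. Convexity also gives
$$\ell(z)-\ell(z^*)\le\ell'(z)(z-\hat z)+\ell'(\hat z)(\hat z-z^*)=\ell'(\hat z)(z-z^*)+(\ell'(\hat z)-\ell'(z))(\hat z-z).$$
Take expectations and apply the Cauchy–Schwarz inequality to the last term. ∎

### B. Proof of Lemma 2

Let $\gamma_{t,j}$ be the mean of $\Gamma_j$ for the local margins of round $t$, so $|\gamma_{t,j}|\le\sigma_j$. By (4) and Lemma 1, for every $u$,
$$\ell(z_t(w_t))-\ell(z_t(u))\le\frac1N\sum_i\sum_j\langle\gamma_{t,j}y_tx_{t,i},\,w_{t,i}-u_i\rangle+4\Delta(s).\tag{B.1}$$

Fix an agent $i$ and put $g_{t,j}=\gamma_{t,j}y_tx_{t,i}$. Let $v_j$ be the proposal of level $j$ in round $t$. Since $\|g_{t,j}\|\le\sigma_j$, the last identity in (8) gives $\langle g_{t,j}-\mu_{t,j},w_{t,i}-v_j\rangle\le0$. Using also $\sum_j\mu_{t,j}=0$, we get
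$$\sum_j\langle g_{t,j},w_{t,i}-u_i\rangle=\sum_j\langle g_{t,j}-\mu_{t,j},w_{t,i}-u_i\rangle\le\sum_j\langle g_{t,j}-\mu_{t,j},v_j-u_i\rangle.\tag{B.2}$$

Now fix a level and drop the index $j$. Let $G_e$ be the sum of $g_t-\mu_t$ over epoch $e$. Summed over rounds, this level contributes $\sum_e\langle G_e,v_e-u_i\rangle$ to the right side of (B.2).

Both $G_e$ and $v_e$ are determined before the randomness for $\hat G_e$ is drawn, and the result of a flood does not depend on the graphs. Conditionally on the past, therefore,
$$\mathbb E\hat G_e=G_e,\qquad\mathbb E\|\hat G_e-G_e\|^2\le L^2\sigma^2,\qquad\mathbb E\|\hat G_e\|^2\le4L^2\sigma^2.$$

Along the epochs of one parity, $v_e$ is projected online gradient descent started at 0. Its standard bound [21] is
$$\sum_e\langle\hat G_e,v_e-u_i\rangle\le\frac1{2\eta}+\frac\eta2\sum_e\|\hat G_e\|^2\qquad(\|u_i\|\le1).$$
The right side has expectation at most $2\sigma L\sqrt n$. The vectors $G_e-\hat G_e$ are martingale differences, so
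$$\mathbb E\sup_{\|u_i\|\le1}\sum_e\langle G_e-\hat G_e,v_e-u_i\rangle=\mathbb E\Bigl\|\sum_e(G_e-\hat G_e)\Bigr\|\le\sigma L\sqrt n.$$
The two parities together contribute at most $6\sigma L\sqrt n\le9\sigma\sqrt{TL}$, because $n\le2T/L$. Sum over the levels and average over the agents in (B.1). ∎

### C. Proof of Theorem 1

By (6) and the identity $\sqrt{DT/M}=T/\sqrt K$, Lemma 2 gives
$$\mathbb E\,\mathrm{Reg}^T\le C\sum_j\sigma_j\Bigl[\sqrt T+\frac{T}{\sqrt{q_jK}}+\frac{T\sqrt{k_j}}{\sqrt{q_jbK}}\Bigr]+4T\Delta(s).\tag{C.1}$$

Use the ladder (5) with $J=\lceil\log_2\delta^{-2}\rceil$ and $\sigma_0=1$. For $1\le j\le J$, put $s_j=2^{-(j-1)/2}\ge\delta$. All three estimates in $\Gamma_j$ are within $s_j$ of $z$ in the norm $\|\cdot\|_2$. By Lemma 1, we can take $\sigma_j=8\Delta(s_j)/s_j\le16$, and then
$$\sigma_j\sqrt{k_j}=8\sqrt2\,H(s_j)\le CH(\delta).$$

If $\delta=(bK)^{-1/4}$, we use this ladder as it is. It has accuracy $\delta$, and $T\Delta(\delta)=TH(\delta)/\sqrt{bK}$.

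Otherwise $\delta=N^{-1/2}$, and we add the level $\Gamma_{J+1}=\ell'(\tilde z)-\ell'(\hat z_{2^J})$. Both of its estimates are within $\delta$ of $z$ in the norm $\|\cdot\|_2$, so we can take $\sigma_{J+1}=8\Delta(\delta)/\delta\le16$. Since $k_{J+1}\le CN\Lambda$, we have $\sigma_{J+1}\sqrt{k_{J+1}}\le CH(\delta)\sqrt\Lambda$. The accuracy becomes $s=1/(bK)$, and $T\Delta(s)\le2T/\sqrt K$.

In both cases there are $O(\Lambda)$ levels. With equal shares $q_j\ge c/\Lambda$, the right side of (C.1) is at most $C\Lambda^{3/2}\mathcal R$.

Finally, suppose that $\ell''$ is bounded and Lipschitz. Use (5) with $J=\lceil\log_2\sqrt K\rceil$, so that $T\Delta(2^{-J/2})\le C_\ell T/\sqrt K$. Taylor's theorem gives $|\Gamma_j|\le C_\ell(\hat z'-\hat z'')^2$ for $j\ge1$. Since $\mathbb E(\hat z'-\hat z'')^4\le C4^{-j}$, we can take $\sigma_j=C_\ell2^{-j}$. The shares $q_j=2^{-2-\lceil j/2\rceil}$ sum to at most $3/4$ and give $\sigma_j\sqrt{k_j/q_j}\le C_\ell2^{-j/4}$. All sums in (C.1) are therefore bounded independently of $J$. ∎

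### D. Proof of Lemma 3

We use the unconditioned product law until the last step. The plan is to construct a random variable that correlates with $S$ but has mean zero given $\Pi$.

*Step 1: test functions.* Let $h$ take the alternating values $1,-1,1,-1,1,-1$ along the list (9). Each value of either coordinate occurs in exactly two pairs, and these pairs are cyclically adjacent. Thus $h$ sums to zero when either coordinate is fixed. Also $\sum_eh(e)\chi(e)=2$, where $e$ runs over (9).

Write $E_k=(X_k,Y_k)$ and $W_k=(X_{<k},Y_{>k})$. Define
$$p_k(e)=\mathbb P(E_k=e\mid\Pi,W_k),\qquad m_k=\min_ep_k(e),\qquad\phi_k=\frac{m_k\,h(E_k)}{p_k(E_k)}.$$
Then $|\phi_k|\le1$. For every function $F$,
$$\mathbb E[\phi_kF(E_k)\mid\Pi,W_k]=m_k\sum_eh(e)F(e).$$
In particular,
$$\mathbb E[\phi_k\mid\Pi,W_k,X_k]=\mathbb E[\phi_k\mid\Pi,W_k,Y_k]=0,\qquad\mathbb E[\phi_k\chi_k]=2\,\mathbb Em_k.\tag{D.1}$$

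*Step 2: orthogonality.* The indicator of any given transcript is a function of $X$ times a function of $Y$. The pairs $E_k$ are independent. It follows that $Y_{\le k}$ and $X_{>k}$ are conditionally independent given $\mathcal C_k=(\Pi,X_{\le k},Y_{>k})$.

Let $l>k$. Given $\mathcal C_k$, the variable $\phi_k$ depends only on $Y_k$ and has mean zero by (D.1), while $\phi_l$ and $\chi_l$ depend only on $X_{>k}$. Hence $\mathbb E[\phi_k\phi_l]=\mathbb E[\phi_k\chi_l]=0$.

Let $l<k$. Given $\mathcal C_{k-1}$, the variable $\phi_k$ depends only on $X_k$ and has mean zero, while $\chi_l$ depends only on $Y_{<k}$. Hence $\mathbb E[\phi_k\chi_l]=0$ again.

The sum $\Phi=\sum_k\phi_k$ therefore satisfies
$$\mathbb E[\Phi\mid\Pi]=0,\qquad\mathbb E\Phi^2\le n,\qquad\mathbb E[\Phi S]=2\sum_k\mathbb Em_k.\tag{D.2}$$

*Step 3: information.* Let $I_k=I(X_k;\Pi\mid W_k,Y_k)$ and $I_k'=I(Y_k;\Pi\mid W_k,X_k)$, measured in nats. Given $(W_k,Y_k)$, the variables $X_k$ and $Y_{<k}$ are independent. Thus $I_k\le I(X_k;\Pi\mid X_{<k},Y)$, and the chain rule gives
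$$\sum_kI_k\le I(X;\Pi\mid Y)\le n/1200.$$
The same argument in reverse order gives $\sum_kI'_k\le n/1200$.

We have $1/6-m_k\le\max_ep_k(e)-\min_ep_k(e)$. This is at most the sum of $|p_k(e)-p_k(e')|$ over the six adjacencies of the cycle. Given $(W_k,Y_k)$, the variable $X_k$ is uniform on two values. By Pinsker's and Jensen's inequalities, the three adjacencies with a common second coordinate contribute at most $\sqrt{2I_k}$ in expectation. The other three contribute at most $\sqrt{2I_k'}$. By the Cauchy–Schwarz inequality,
$$\sum_k(1/6-\mathbb Em_k)\le2n/\sqrt{600}\le n/12.$$
Thus $\mathbb E[\Phi S]\ge n/6$. Applying the Cauchy–Schwarz inequality to $\Phi$ and $S-\mathbb E[S\mid\Pi]$, and using (D.2), we obtain $\mathbb E\operatorname{Var}(S\mid\Pi)\ge n/36$.

*Step 4: anticoncentration.* Let $S'$ be a conditionally independent copy of $S$ given $\Pi$. Then $\mathbb E(S-S')^2\ge n/18$ and $\mathbb E(S-S')^4\le16\,\mathbb ES^4\le48n^2$. The Paley–Zygmund inequality gives
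$$\mathbb P(|S-S'|\ge\sqrt n/6)\ge\frac1{4\cdot18^2\cdot48}>2^{-16}.$$
On this event, at least one of $S,S'$ is at distance at least $\sqrt n/12$ from $6\sqrt n\,f(\Pi)$. Hence $\mathbb P(|Z-f(\Pi)|\ge1/72)\ge2^{-17}$. Hoeffding's inequality gives $\mathbb P(|Z|>1)\le2e^{-18}<2^{-18}$, and the claim for $\nu_n$ follows. ∎

### E. Proof of Theorem 2

Fix integers $n,m$ and a number $s$ with
$$1\le n\le N/8,\qquad n\le m\le T,\qquad\frac1{8\sqrt m}\le s\le\frac1{8\sqrt n},$$
and put $\varepsilon=1/(8s\sqrt m)\in(0,1]$. Take $z_0$ from Assumption 3 at scale $s/72$, and define
$$\psi(r)=\tfrac12[\ell(z_0+r)+\ell(z_0-r)]-\ell(z_0).$$
This function is even and convex, with $\psi(0)=0$. By Lemma 1, $\psi(s/72)\ge c\theta\Delta(s)$.

*Step 1: roles.* Divide the agents as follows:

* two *collectors* and one *relay*, whose features are always zero;
* $n$ groups of *carriers*, each of size $g=\lfloor N/(8n)\rfloor\ge N/(16n)$;
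* $N_L=\lceil N/8\rceil$ *learners*;
* the remaining $N_O\ge3N/4-4\ge5N/8$ agents, called *offset agents*.

Carriers and offset agents are together called *anchors*. Only their first coordinate is used, so we treat their features and parameters as scalars. The learners use the standard basis vectors $\mathbf e_1,\dots,\mathbf e_m$.

*Step 2: data.* All labels equal 1. Form $m$ blocks of $\lfloor T/m\rfloor$ rounds, and give zero features in any remaining rounds. Each block $j$ has its own independent draw $(X,Y)\sim\nu_n$, with signs $\chi_k$ and normalized sum $Z_j$. The graphs in a block may depend on this draw and are specified in Step 4.

For a round $t$ in block $j$, put
$$a_t=\frac1N\sum_{i\text{ learner}}\langle w_{t,i},\mathbf e_j\rangle.$$
Choose a Borel function $f_t:\mathbb R\to[-s,s]$ such that $f_t(a)$ minimizes
$$o\mapsto\mathbb E[\psi(sZ_j+o)\mid a_t=a]$$
over $\mathbb R$. A minimizer exists in $[-s,s]$ because $\psi$ is even and convex and $|Z_j|\le1$. The law of $(Z_j,a_t)$ is determined by the algorithm and $f_1,\dots,f_{t-1}$, so these functions can be fixed recursively. Set $o_t=f_t(a_t)$.

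Independently of the past and of the draws, round $t$ is a *test* with probability $p=\theta^2/2$, and otherwise it is a *calibration*. In a calibration, anchors receive the feature $\theta$ and learners receive zero. In a test, draw a fresh uniform sign $\xi_t$ and give

* $\xi_t\mathbf e_j$ to each learner;
* $\xi_t\lambda\chi_k$ to each carrier in group $k$, where $\lambda=sN/(6g\sqrt n)\le1/3$;
* $(N/N_O)\bigl(z_0+\xi_t(1-\varepsilon)o_t\bigr)$ to each offset agent.

All features have norm at most 1, since $|z_0|+s\le5/8$.

The comparator has $u_i=1$ for anchors, $u_i=0$ for the collectors and the relay, and
$$u_i=-\frac N{N_L}\,\varepsilon s\sum_{j=1}^mZ_j\mathbf e_j$$
for learners. The last vector has norm at most $8\varepsilon s\sqrt m=1$.

*Step 3: regret in one round.* Let $\rho_t=N^{-1}\sum_{i\text{ anchor}}(1-w_{t,i})\ge0$. In a calibration, the comparator's margin is at most $\theta$, and the algorithm's margin is smaller by $\theta\rho_t$. By Assumption 3(i), the regret of that round is at least $\theta^2\rho_t$.

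In a test, the comparator's margin is $z_0+\xi_t(1-\varepsilon)(sZ_j+o_t)$. The algorithm's margin is within $\rho_t$ of $z_0+\xi_t(sZ_j+(1-\varepsilon)o_t+a_t)$. Since $(1-p)\theta^2\ge p$, the terms in $\rho_t$ have a nonnegative total in expectation. Averaging over $\xi_t$, the expected regret $r_t$ of round $t$ satisfies
$$r_t\ge p\,\mathbb E\bigl[\psi(sZ_j+(1-\varepsilon)o_t+a_t)-\psi((1-\varepsilon)(sZ_j+o_t))\bigr].$$
The quantity $(1-\varepsilon)o_t+a_t$ is a function of $a_t$. By the choice of $f_t$, the first term has expectation at least $\mathbb E\psi(sZ_j+o_t)$. By convexity, the second term is at most $(1-\varepsilon)\psi(sZ_j+o_t)$. Hence
$$r_t\ge p\,\varepsilon\,\mathbb E\psi(sZ_j+o_t)\ge0.\tag{E.1}$$

Now fix the algorithm's randomness, all round types and signs $\xi_t$, and the draws of the other blocks. These are independent of the draw $(X,Y)$ of block $j$. Call the block *quiet* if, for every such choice, its values $a_t$ are functions of a transcript as in Lemma 3. In a quiet block, $o_t$ is also such a function. Lemma 3 and (E.1) then give
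$$r_t\ge p\,\varepsilon\,2^{-18}\psi(s/72).$$
If at least half of the blocks are quiet, they contain at least $T/4$ rounds, and
$$\mathbb E\,\mathrm{Reg}^T\ge c\,\theta^3\,\frac{T\Delta(s)}{s\sqrt m}.\tag{E.2}$$

*Step 4: network.* A step is *active* if its index is a multiple of $\lfloor D/3\rfloor$. Other steps have no edges. An active step has edges

* from the carriers of group $k$ to the first collector if $X_k\ne0$, and to the second collector if $Y_k\ne0$;
* from the collectors, learners, and offset agents to the relay;
* from the relay to everyone.

Here $(X,Y)$ is the draw of the current block, or of the last block once the blocks have ended. Any $D$ consecutive steps contain three active steps, and every carrier has an edge to a collector in each of them. Thus Assumption 1 holds.

Make the choices described after (E.1). They fix all states at the start of block $j$. Let $\Pi$ consist of the messages from the collectors to the relay between the first and last samples of the block. Induction over time gives the following facts.

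* The states of the relay, learners, and offset agents are functions of the part of $\Pi$ sent so far. So are $a_t$ and $o_t$.
* The state of a carrier in group $k$ is a function of that part and $\chi_k$.
* The state of the first collector is a function of that part and $X$, because it hears group $k$ only when $X_k=\chi_k$. The same holds for the second collector and $Y$.

So $\Pi$ is the transcript of a deterministic two-party protocol with $2b$ bits per active step. The same rules define the protocol on inputs with $|Z_j|>1$.

There are at most $MT/\lfloor D/3\rfloor\le5K$ active steps in total. Hence at least half of the blocks contain at most $10K/m$ of them. These blocks are quiet if $m\ge24000\,bK/n$. They are also quiet if $m>10K$ or $m=T$, because $\Pi$ is then empty.

*Step 5: parameters.* First take $n=1$, $s=1/8$, and $m=\min\{T,\lfloor10K\rfloor+1\}$. Since $\Delta(1/8)>0$, inequality (E.2) gives $c_\ell(\sqrt T+T/\sqrt K)$.

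Next take $n=\lfloor\min\{N/8,\sqrt{bK}\}\rfloor$ and $m=\lceil24000\,bK/n\rceil$. Then
$$\delta^{-2}/16\le n\le\delta^{-2},\qquad n\le m\le CbK/n.$$
If $m>T$, the bound $H(\delta)\le2/\delta$ shows that the third term of (3) is at most $CT/\sqrt m\le C\sqrt T$, which is already covered. If $m\le T$, take $s=1/(8\sqrt n)\ge\delta/8$. Then $\Delta(s)\ge\Delta(\delta)/64$ and $1/(s\sqrt m)\ge c\,\delta^{-2}/\sqrt{bK}$, so (E.2) gives $c_\ell TH(\delta)/\sqrt{bK}$. The larger of the two lower bounds is at least $c_\ell\mathcal R$.

Finally, let $N\ge\sqrt{bK}$, so that $m\le C\delta^{-2}$. Replace $m$ by $m'=\min\{m,T\}$ and $n$ by $\min\{n,m'\}$, and take $s=1/(8\sqrt{m'})\ge c\delta$. At least half of the blocks are still quiet. Now $\varepsilon=1$, so the data do not depend on $o_t$ and the adversary is oblivious. Inequality (E.2) and Lemma 1 give $c_\ell T\Delta(\delta)$. ∎

### F. Proofs of the Corollaries

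*Corollary 1.* The first claim follows from Theorem 2 and the second part of Theorem 1. Taking $D=NB$ gives the upper bound for $B$-connected sequences.

For the remaining lower bound, use Steps 1–3 of Appendix E with $n=1$, $s=1/8$, and $m=\min\{T,\lceil4MT/(NB)\rceil\}$. Place the agents on an undirected path, with all offset agents between the carriers and the learners. The path is present at multiples of $B$, and there are no edges at other steps. Edge weights $1/3$, with the remaining weight on the diagonal, are doubly stochastic.

If $m=T$, every block is quiet. Otherwise, at least half of the blocks contain at most $2MT/(Bm)\le N/2$ steps with edges. Every carrier is at distance greater than $5N/8$ from every learner. By induction over time, $a_t$ and $o_t$ do not depend on the draw of such a block, whatever the message size. These blocks are quiet, and (E.2) gives $c_\ell T/\sqrt m\ge c_\ell'\sqrt{T(1+NB/M)}$. ∎

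*Corollary 2.* The lower bound is Theorem 2 with $H(\delta)=1/\delta$. For the upper bound, use a single level with $\sigma=q=1$ in (C.1). The choice $\Gamma=\ell'(\hat z_k)$ with $k=\lceil\sqrt{bK}\rceil$ gives
$$C\bigl(\sqrt T+T/\sqrt K+T(bK)^{-1/4}\bigr).$$
The choice $\Gamma=\ell'(\tilde z)$ gives
$$C\bigl(\sqrt T+T/\sqrt K+T\sqrt{N\Lambda/(bK)}\bigr).$$
Use the first when $N\ge\sqrt{bK}$ and the second otherwise. ∎
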